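# CONSTANT-FACTOR RELAXATIONS FOR MULTI-ITEM CAPACITATED LOT-SIZING WITH COMPARABLE SET-UP COSTS OR SPARE CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-item capacitated lot-sizing problem, several items share a limited resource, and each item pays its own set-up cost whenever it is produced. We give error bounds that depend neither on the number of items nor on the horizon. Suppose that all costs are non-negative and that the set-up costs are positive and differ by a factor of at most $S$. We add one valid inequality to the linear relaxation of the shortest path formulation, and round its solution in polynomial time to a feasible plan costing at most $\min\{2S+1,\,S+14\}$ times the lower bound. Demands, capacities, production costs and holding costs are arbitrary, so equal set-up costs give a 3-approximation. The worst-case ratio of the strongest relaxation of Chen and Thizy lies between $S+1$ and the same bound, while every other relaxation in their study has an unbounded ratio even for $S=1$. Unless P = NP, some positive power of $S$ is unavoidable. For set-up costs that are constant over time but arbitrary across items, we obtain the factor $2+1/\varepsilon$ when capacities may be exceeded by a fraction $\varepsilon$. We obtain a constant factor with no excess when, in addition, capacities are comparable, costs are non-speculative and each period's demand is at most a fixed fraction, below one, of its capacity.

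## 1. Introduction

The multi-item capacitated lot-sizing problem asks when, and in what quantities, to produce several items so that known demands are met on time. The items compete for one resource in each period. A plan pays for production, for inventory, and for one set-up per item and period of production. The problem is strongly NP-hard [4], and both exact and heuristic methods rely on relaxations.

Chen and Thizy [4] ordered the linear and Lagrangian relaxations of the classical formulation and of the shortest path formulation of Eppen and Martin [7]. The most widely used is the relaxation of the capacity constraints, which goes back to Manne [13] and to Dzielinski and Gomory [6]. With $I$ items, $T$ periods and set-up costs within a factor $S$ of one another, its relative error is at most $T(T-1)S/I$ (see [2] and corollary 2 of [4]). This is informative only when $I$ is large compared with $T^2$.

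The strongest relaxation in [4] dualizes the shortest path constraints. Chen and Thizy did not implement it, because its advantage vanishes as $I$ grows for fixed $T$. It was later used computationally, with set-up times, by Jans and Degraeve [10]. We show that it differs in kind from the others: it is the only one with a worst-case ratio bounded in terms of $S$ alone.

All costs in this paper are non-negative. Our guarantees are achieved by polynomial algorithms and cover three situations.

- **Comparable set-up costs.** If the set-up costs are positive and within a factor $S$, we find a feasible plan within $\min\{2S+1,S+14\}$ of the lower bound (theorem 8). There is no other restriction on the data. For this relaxation, the factor cannot be brought below $S+1$.
- **Extra capacity.** If each item has a time-invariant set-up cost, we obtain the factor $2+1/\varepsilon$ for any $S$, using $1+\varepsilon$ times the capacity (theorem 6).
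- **Spare capacity.** Suppose also that capacities are within a factor $\kappa$, that costs are non-speculative, and that each period's demand uses at most a fraction $\delta<1$ of its capacity. For fixed $\delta$, we find a feasible plan within $(\kappa+2)\lceil 2/(1-\delta)\rceil$ of the lower bound, again for any $S$ (corollary 1).

To our knowledge, no constant factor was known for this problem with hard capacities and arbitrary demands, even when all set-up costs are equal. Van Hoesel and Wagelmans [16] gave an approximation scheme for one item. Levi, Lodi and Sviridenko [11] and Li [12] obtained constant factors for a different model, in which one joint set-up serves all items. Federgruen, Meissner and Tzur [8] proved asymptotic guarantees over long horizons under uniform bounds on the data.

The closest work is that of Chen, Li and Liang [5] on fixed-charge transportation, which corresponds to the case where all demand falls in the last period. They obtained the factor 2 for equal fixed charges, and a factor $O(1/\varepsilon)$ when constraints may be violated by $1\pm\varepsilon$. In that case a basic solution has at most one set-up per item plus one per saturated period. Over a horizon, every demand is a further constraint, and the same count allows a set-up for every item in every period.

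Our main tool removes this obstacle. It rewrites a fractional solution using short schedules with at most one lot each, so that only two constraints are needed per unit of fractional set-up. Counting positive variables at a vertex is Manne's idea [13]. Cutting a fractional solution into pieces of unit weight follows Shmoys and Tardos [15], and charging set-ups to saturated periods is as in [5].

Section 2 gives the formulations. Section 3 shows that the dependence on $S$ cannot be removed, and section 4 gives the limits of the relaxations. Section 5 develops the rounding tools, section 6 proves the error bounds, and section 7 verifies the running times.

## 2. Formulations of the problem

We use the notation of [4]. Item $i$ has demand $d_{it}$, set-up cost $s_{it}$, unit production cost $p_{it}$ and unit holding cost $h_{it}$ in period $t$. One unit of item $i$ absorbs $a_i>0$ units of the capacity $c_t$. All data are non-negative rationals, and $d_{it\tau}=\sum_{j=t}^{\tau}d_{ij}$. Initial and final inventories have been netted against demand, and the problem is assumed feasible.

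The classical formulation is

$$\mathbf P:\quad v(P)=\min\sum_{i,t}(p_{it}x_{it}+s_{it}y_{it}+h_{it}z_{it})\tag{1}$$

subject to, for all $i$ and $t$,

$$z_{it}=z_{i,t-1}+x_{it}-d_{it},\tag{2}$$

$$\sum_i a_ix_{it}\le c_t,\tag{3}$$

$$0\le x_{it}\le d_{itT}\,y_{it},\quad z_{it}\ge0,\quad z_{i0}=z_{iT}=0,\quad y_{it}\in\{0,1\}.\tag{4}$$

A *plan* is a vector $x\geq 0$ that meets demand without backlog or final inventory. Its *load* in period $t$ is $\sum_i a_ix_{it}$, and it is *feasible* if it satisfies (3). We write $L(x)$ for its production and holding cost. Let $s_{\max}$ and $s_{\min}$ be the extreme set-up costs. The *set-up ratio* is $s_{\max}/s_{\min}$, when $s_{\min}>0$.

In the shortest path formulation, item $i$ has an arc from node $t$ to node $\tau+1$ for each $t\le\tau$. The arc represents producing $d_{it\tau}$ in period $t$. It has flow $x_{it\tau}$ and production and holding cost $f_{it\tau}$. With $x_{it}=\sum_\tau d_{it\tau}x_{it\tau}$, the formulation is

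$$\mathbf P':\quad v(P')=\min\sum_{i,t,\tau}f_{it\tau}x_{it\tau}+\sum_{i,t}s_{it}y_{it}\tag{5}$$

subject to, for all $i$ and $t$,

$$\sum_{\tau\ge t}x_{it\tau}-\sum_{\tau<t}x_{i\tau,t-1}=\begin{cases}1&\text{if }t=1,\\0&\text{otherwise,}\end{cases}\tag{6}$$

$$\sum_i a_ix_{it}\le c_t,\tag{7}$$

$$\sum_{\tau:\,d_{it\tau}>0}x_{it\tau}\le y_{it},\quad x_{it\tau}\ge0,\quad y_{it}\in\{0,1\}.\tag{8}$$

Let $P_{\rm dem}$, $P_{\rm cap}$ and $P'_{\rm path}$ be the Lagrangian relaxations of (2), (3) and (6), with optimal multipliers. Let $P'_{\rm lin}$ be the linear relaxation of $P'$. In [4] these are $P_2$, $P_3$, $P'_{33,34}$ and $P'_{37}$. Theorem 11 of [4] gives

$$v(P_{\rm cap})=v(P'_{\rm lin}),\qquad \max\{v(P_{\rm dem}),v(P_{\rm cap})\}\le v(P'_{\rm path})\le v(P')=v(P).\tag{9}$$

Every other relaxation considered there has value at most $v(P_{\rm cap})$.

Define the *utilization* and the fractional number of set-ups by

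$$U_i=\sum_{t:\,c_t>0}\frac{a_ix_{it}}{c_t},\qquad Y_i=\sum_t y_{it},\qquad U=\sum_iU_i,\qquad Y=\sum_iY_i.$$

Let $P^+$ be $P'_{\rm lin}$ with the single additional inequality

$$U\le Y.\tag{10}$$

Let $P^{++}$ be $P'_{\rm lin}$ with the inequalities $U_i\le Y_i$ for all $i$.

**LEMMA 1**

$$v(P_{\rm cap})\le v(P^+)\le v(P^{++})\le v(P'_{\rm path})\le v(P).$$

*Proof*

Given (9), only the third inequality needs an argument. Constraints (7) and (8) imply $a_ix_{it}\le c_ty_{it}$, and hence $U_i\le Y_i$. For any multipliers of (6), we may therefore add these inequalities to the Lagrangian subproblem. Dropping integrality can then only lower its value. By linear programming duality, the maximum of this lower value over the multipliers is $v(P^{++})$. □

## 3. Problem complexity

The next theorem shows that a guarantee for general data must depend on the set-up ratio. The reduction adapts the label cover construction for capacitated network design in [3], keeping track of the cheap set-ups. Later proofs do not use it.

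**THEOREM 1**

There is a constant $\eta>0$ such that, for every sufficiently large integer $S$, it is NP-hard to approximate $v(P)$ within a factor $S^\eta$, even when every set-up cost is $1$ or $S$.

*Proof*

We use the following consequence of [9,14]. There is a constant $\gamma\in(0,1)$ with this property. Fix $k\ge1$, and put $D=15^k$ and $R=7^k$. We are given a $D$-regular bipartite graph with $n$ vertices on each side. Each edge $e=(u,w)$ carries a map $\pi_e$ of $\{1,\dots,R\}$ into itself, and a labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $w$. It is NP-hard to distinguish between:

- some labelling satisfies all edges;
- no labelling satisfies more than a fraction $\gamma^k$ of them.

(The usual instances have degrees $3^k$ and $5^k$. Replacing each vertex by as many copies as its degree, and joining all copies of adjacent vertices, gives this form.)

Take $k=\lfloor\log_{105}S\rfloor$, so that $RD\le S$. Create a period $(u,\ell)$ for each left vertex and label, a period $(w,\ell)$ for each right vertex and label, and a period $w$ for each right vertex. Order them arbitrarily. Every capacity is $D$, every $a_i$ is 1, holding is free, and all demand falls in the last period. The items are as follows.

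| Item | Demand | Allowed periods and set-up costs |
|---|---|---|
| $u$ | $D$ | each $(u,\ell)$, at cost $S$ |
| $(e,\ell)$, for $e=(u,w)$ | $1$ | $(u,\ell)$ and $(w,\pi_e(\ell))$, at cost $1$ |
| $(w,\ell)$ | $D$ | $(w,\ell)$ at cost $1$, and $w$ at cost $S$ |

The unit cost is zero in allowed periods. Elsewhere it is $4S^2n$, with set-up cost 1. Total demand equals total capacity, so every feasible plan fills every period.

Suppose that a labelling $\ell(\cdot)$ satisfies all edges. Produce item $u$ in $(u,\ell(u))$, item $(e,\ell(u))$ in $(w,\ell(w))$, and item $(w,\ell(w))$ in $w$. Produce every other item in its first listed period. This plan is feasible and costs at most $2nS+nDR+nR\le4Sn$.

Now suppose that the second case holds. For fixed set-ups the problem is a transportation problem, so some optimal plan is integral. If it uses a period that is not allowed, it costs at least $4S^2n$. Otherwise, write its cost as $\lambda Sn$.

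Call $\ell$ *chosen* at $u$ if item $u$ is produced in $(u,\ell)$, and at $w$ if item $(w,\ell)$ is produced in $w$. At most $\lambda n$ labels are chosen. Call item $(e,\ell)$ *moved* if it is produced in $(w,\pi_e(\ell))$. Since all periods are full, each vertex is incident with exactly $D$ moved items. For the same reason, if $(e,\ell)$ is moved, then $\ell$ is chosen at $u$ and $\pi_e(\ell)$ is chosen at $w$.

Fewer than $n/2$ vertices have more than $2\lambda$ chosen labels, so at least $nD/2$ moved items avoid these vertices. An edge accounts for at most $2\lambda$ of these items. They therefore lie on at least a fraction $1/(4\lambda)$ of the edges.

Give each vertex a uniformly random chosen label. Each of these edges is satisfied with probability at least $1/(4\lambda^2)$, so $16\lambda^3\ge\gamma^{-k}$. The two cases thus differ by a factor of at least $\min\{S,\ \tfrac14(16\gamma^k)^{-1/3}\}$. This exceeds a fixed positive power of $S$ when $S$ is large. □

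## 4. Limits of the relaxations

We use one elementary fact. If a convex combination of solutions of the retained constraints satisfies the dualized constraints, then its cost is an upper bound on the Lagrangian value.

**THEOREM 2**

The ratio $v(P)/\max\{v(P_{\rm dem}),v(P_{\rm cap})\}$ is unbounded, even when all set-up costs equal 1 and all other costs vanish.

*Proof*

Take $n$ items with $a_i=1$. There are $n^4$ early periods, with capacity $n^{-2}$ and no demand. They are followed by $n$ late periods, with capacity $n$ and one unit of demand for each item.

Suppose that a feasible plan has fewer than $n^2$ set-ups. It produces less than one unit in the early periods. Total inventory cannot grow in the late periods, so it stays below 1. Every item then needs a set-up in every late period, a contradiction. Hence $v(P)\ge n^2$.

Let each item produce its whole demand in one uniformly random early period. The mean load there is $n^{-2}$, so $v(P_{\rm cap})\le n$.

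Finally, consider the late period in which $r$ periods remain. Choose $m=\lceil n/r\rceil$ items uniformly at random and produce $n/m\le r$ units of each. With $z=0$, this satisfies (3) and (4), and its mean satisfies (2). Thus

$$v(P_{\rm dem})\le\sum_{r=1}^n\lceil n/r\rceil\le n(2+\ln n).\qquad\square$$

**THEOREM 3**

For every rational $S\ge1$, there are instances with set-up ratio $S$ for which $v(P)/v(P'_{\rm path})$ is arbitrarily close to $S+1$, or larger.

*Proof*

Take one item with $a_1=1$, demands $(0,1)$, set-up costs $(1,S)$ and no other costs. Both capacities are $1-\varepsilon$, where $0<\varepsilon\le1/2$. Both set-ups are needed, so $v(P)=S+1$.

Put $x_{112}=1-\varepsilon$, $x_{111}=\varepsilon$ and $y_{11}=1$. Let $(x_{122},y_{12})$ equal $(1-\varepsilon,1)$ with probability $\varepsilon/(1-\varepsilon)$, and $(0,0)$ otherwise. Each outcome satisfies (7) and (8), and the mean satisfies (6). Hence $v(P'_{\rm path})\le1+S\varepsilon/(1-\varepsilon)$. □

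## 5. Mixtures of schedules

### 5.1. DEFINITIONS

Let period $t$ occupy the time interval $(t-1,t]$, with its demand withdrawn at the instant $t$. A *window* is an interval $J=(\alpha,\beta]\subseteq(0,T]$.

A *schedule* for an item on $J$ consists of an opening stock and finitely many *lots*. Each lot has a positive quantity and is made at a non-integer instant in the interior of $J$. The stock must be non-negative from opening to closing. Schedules are not subject to capacities, and a lot may be moved freely within its period and window.

A *mixture* specifies, for each item:

- a partition of $(0,T]$ into windows, whose common end points are called *cuts*;
- for each window, finitely many schedules with positive weights $\theta$ that sum to 1.

We require the mean closing stock of each window to equal the mean opening stock of the next. We also require the mean stock to vanish at $0$ and at $T$.

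The mean stocks then join into one non-negative inventory path, so the mean production is a plan. The loads, $L$ and $U$ of the mixture are those of this plan, and are linear in the weights. The *set-ups* of the mixture are the pairs $(i,t)$ in which some schedule has a lot. They are exactly the set-ups of the plan.

Let $N$ be the total number of cuts. Give each lot the weight of its schedule, and let $m_{it}$ be the total weight of the lots of item $i$ in period $t$.

Every feasible solution of $P'_{\rm lin}$ yields an *initial mixture*. Decompose each item's flow into paths, and regard each path as a schedule on $(0,T]$, with one lot for each arc of positive quantity. This mixture has the same production as the solution, has $N=0$, and satisfies $m_{it}\le y_{it}$.

### 5.2. EXCHANGE OF LOTS

Suppose that some pairs $(i,t)$ are *marked*. A lot is marked if its pair is.

**LEMMA 2**

Let $A$ and $B$ be schedules for one item on one window. Suppose that $A$ has $r\ge2$ marked lots and $B$ has none. Then there are schedules $C_1,\dots,C_r$ on this window such that:

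(a) each has exactly one marked lot;

(b) their opening stocks, and their quantities in each period, add up to those of $A+(r-1)B$;

(c) each lot of $A$ gives rise to one of their lots, and each lot of $B$ to $r-1$, except for at most $r-1$ lots of $B$ that give rise to $r$.

*Proof*

Lay out the material of a schedule along $[0,\infty)$, starting with the opening stock and continuing with the lots in chronological order. Positions beyond the total quantity are empty.

Let $D(t)$ be the demand of the window up to and including the integer instant $t$. Non-negativity of stock means that every position in $[0,D(t))$ holds material available by $t$. Conversely, any layout with this property defines a schedule, whether or not it is chronological.

Divide $[0,\infty)$ into intervals $Q_1,\dots,Q_r$ at the left ends of the second through $r$th marked lots of $A$. Let $C_j$ use the layout of $A$ on $Q_j$ and that of $B$ elsewhere. All material that $C_j$ takes from one original lot forms one lot. The availability property holds position by position, so $C_j$ is a schedule.

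Every lot of $A$ lies within one interval, and every interval contains exactly one marked lot of $A$. This proves (a). Each position is taken from $A$ once and from $B$ exactly $r-1$ times, which proves (b).

A lot of $B$ contained in one interval appears in $r-1$ of the new schedules. Any other lot of $B$ appears in all $r$, and has a division point in its interior. There are only $r-1$ division points, which proves (c). □

**LEMMA 3**

Let the marked lots of a mixture have total weight $M$. We can transform the mixture, without changing its plan, so that every schedule has at most one marked lot. The transformation adds at most $M$ cuts. It leaves $m_{it}$ unchanged on marked pairs, and the increases of $m_{it}$ on unmarked pairs total at most $M$.

*Proof*

We first cut the windows. Suppose that a window has marked weight greater than 1. Let $t$ be the first period in which its cumulative marked weight exceeds 1. Choose an instant $u$ interior to both this period and the window, and place all the window's lots of period $t$ after $u$.

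Move the marked ones before $u$, one at a time, as long as the marked weight before $u$ does not exceed 1. If it is still below 1, split the schedule containing the next lot into two copies. Move that lot in only one copy, whose weight is chosen to bring the total to exactly 1.

Now cut at $u$. Each schedule restricts to a schedule on either side, and its stock at $u$ serves as closing and opening stock. The result is a mixture. Repeat on the right-hand window. Each cut removes one unit of marked weight from what remains, so there are at most $M$ cuts in all.

Every window now has marked weight at most 1. Let $r_A$ be the number of marked lots of schedule $A$. In each window $\sum_A\theta_Ar_A\le\sum_A\theta_A$. So whenever some schedule $A$ has $r=r_A\ge2$, some schedule $B$ has $r_B=0$. Put

$$\lambda=\min\{\theta_A,\ \theta_B/(r-1)\}.$$

Decrease $\theta_A$ by $\lambda$ and $\theta_B$ by $(r-1)\lambda$. Introduce the schedules $C_1,\dots,C_r$ of lemma 2, each with weight $\lambda$.

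This preserves the total weight, the mean production, the mean stocks and the weight on each marked pair. It eliminates $A$ or $B$, and the new schedules are never used again, so the process ends. Each step transfers marked weight $r\lambda$ to the new schedules and adds at most $(r-1)\lambda$ to the unmarked weight. The total addition is therefore at most $M$. □

### 5.3. CHANGE OF WEIGHTS

**LEMMA 4**

Suppose that a mixture has loads at most $b_t$, and let $\Psi$ be an affine function of its weights. We can change the weights, discarding schedules of weight zero, so that the loads remain at most $b_t$, the value of $\Psi$ does not increase, and the new mixture satisfies

$$\sum_A(1-\theta_A)\le N+\sum_{t:\,b_t>0}\frac{\sum_ia_ix_{it}}{b_t}.\tag{11}$$

*Proof*

Let $W$ be the number of windows. The admissible weights form a non-empty polytope, defined by $\theta\ge0$, by $W$ equations for the sums of weights, by $N$ equations for the stocks at the cuts, and by the load inequalities with $b_t>0$.

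No other constraints are needed. Since the given weights are positive, every schedule that starts at $0$ or ends at $T$ has zero stock there. Likewise, no schedule has a lot in a period with $b_t=0$.

Take a vertex that minimizes $\Psi$, and suppose that $q$ load inequalities are tight at it. The vertex has at most $W+N+q$ positive coordinates, and they sum to $W$. The left side of (11) is thus at most $N+q$. Each tight inequality contributes 1 to the last sum in (11). □

Neither lemma 3 nor lemma 4 creates a set-up. Suppose that every schedule has at most one marked lot and that lemma 4 is applied with $b=c$. Writing $1=\theta_A+(1-\theta_A)$ for each schedule with a marked lot gives

$$\text{number of marked set-ups}\ \le\ M+N+U,\tag{12}$$

where $M$, $N$ and $U$ refer to the new mixture.

## 6. Error bounds

In this section, bars refer to a given feasible solution of $P'_{\rm lin}$. Its cost is $\bar L+\bar F$, where $\bar F=\sum_{i,t}s_{it}\bar y_{it}$. Running times are treated in section 7.

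### 6.1. ROUNDING IN ONE STEP

**THEOREM 4**

From any feasible solution of $P'_{\rm lin}$, one can construct in polynomial time a feasible plan of cost at most

$$\bar L+\bar F+s_{\max}(\bar Y+\bar U).$$

*Proof*

Mark every pair and apply lemma 3 to the initial mixture. Every schedule now has at most one lot, $N\le\bar Y$, and $m_{it}\le\bar y_{it}$. Let $s_A$ be the set-up cost of the lot of $A$, or zero if there is none. Apply lemma 4 with $b=c$ and

$$\Psi=L+\sum_A\theta_As_A+s_{\max}U.$$

Before the change of weights, and hence after it, $\Psi\le\bar L+\bar F+s_{\max}\bar U$. By (11), the resulting feasible plan costs at most

$$L+\sum_As_A\ \le\ L+\sum_A\theta_As_A+s_{\max}\sum_A(1-\theta_A)\ \le\ \Psi+s_{\max}N.\qquad\square$$

### 6.2. ROUNDING BY DECREASING SET-UP COST

Theorem 4 charges $s_{\max}$ for every cut, including those caused by cheap lots. We avoid this by rounding the expensive lots first. Lemma 3 then creates additional lots, but only cheaper ones, so their cost can be absorbed.

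**THEOREM 5**

From any feasible solution of $P'_{\rm lin}$, one can construct in polynomial time a feasible plan of cost at most

$$\bar L+14\bar F+s_{\max}\bar U.$$

*Proof*

Give each pair a *price* $w_{it}$. It is zero if $s_{it}=0$. Otherwise it is the least number of the form $4^{-j}s_{\max}$, with $j\ge0$ an integer, that is at least $s_{it}$. Thus $s_{it}\le w_{it}\le4s_{it}$.

We shall lower all prices to zero. Whenever we lower the price of a set-up of the current mixture, we pay the difference. Set-ups are never created, so the payments cover the set-up cost of the final plan.

We maintain a ceiling $\sigma$ on the prices, initially $s_{\max}$, and the potential

$$\Phi=L+\sigma(U+N)+\tfrac72\sum_{i,t}w_{it}m_{it}.$$

For the initial mixture, $\Phi\le\bar L+14\bar F+s_{\max}\bar U$. When $\sigma=0$, we have $\Phi=L$. It therefore suffices to show that the sum of $\Phi$ and the payments does not increase over a round. While $\sigma>0$, a round consists of two steps.

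*Step 1.* Lower to zero the price of every pair with $m_{it}\ge1$. The decrease of $\Phi$ covers the payment. This step serves only to keep the mixture small.

*Step 2.* Mark the pairs of price $\sigma$. Put $\sigma'=\sigma/4$ if some price lies strictly between $0$ and $\sigma$, and $\sigma'=0$ otherwise. Every unmarked price is at most $\sigma'$. Let $\Delta=\sigma-\sigma'$.

Let $\Phi'$ be the potential with the ceiling and the marked prices replaced by $\sigma'$, and define

$$\Psi=\Phi'+\Delta(M+N+U).$$

Since $\Phi-\Phi'=\Delta(U+N)+\tfrac72\Delta M$, we have

$$\Psi=\Phi-\tfrac52\Delta M.\tag{13}$$

Apply lemma 3. It leaves $L$, $U$ and the marked weights unchanged. In $\Psi$, the coefficient of $N$ is $\sigma$, and that of an unmarked $m_{it}$ is at most $\tfrac72\sigma'$. Hence $\Psi$ increases by at most

$$\left(\sigma+\tfrac72\sigma'\right)M\le\tfrac52\Delta M,$$

where the inequality follows from $\sigma'\le\sigma/4$. By (13), $\Psi$ is now at most the value that $\Phi$ had at the start of the step.

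Apply lemma 4 with $b=c$ and this $\Psi$. Then lower the marked prices and the ceiling to $\sigma'$. By (12), the payment is at most $\Delta(M+N+U)$. The payment and the new potential together are therefore at most $\Psi$, as required. □

### 6.3. TIME-INVARIANT SET-UP COSTS

We now assume that $s_{it}=s_i$, with no bound on the ratios between items.

**LEMMA 5**

Let a mixture without cuts have loads at most $\rho c_t$, and put $m_i=\sum_tm_{it}$. For any $\varepsilon>0$, one can construct a plan with loads at most $(\rho+\varepsilon)c_t$ and cost at most

$$L+\sum_is_i\left(2m_i+U_i/\varepsilon\right),$$

where all quantities refer to the given mixture.

*Proof*

Number the items so that $s_1\ge\dots\ge s_I$, and put $s_{I+1}=0$. Mark all pairs and apply lemma 3 to each item separately. Item $i$ receives $N_i$ cuts, where $N_i$ is at most its initial value of $m_i$. For $k=1,\dots,I+1$, define

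$$\Phi_k=L+\sum_i\min\{s_i,s_k\}\,(m_i+U_i/\varepsilon).$$

In round $k=1,\dots,I$, apply lemma 4 to items $1,\dots,k$ only, with objective $\Phi_k$ and capacities

$$b_t=(\rho+\varepsilon)c_t-\sum_{i>k}a_ix_{it}.$$

The total loads remain at most $(\rho+\varepsilon)c_t$ throughout, so the lemma applies. Items $i>k$ still have their initial production, and therefore $b_t\ge\varepsilon c_t$. By (11), the number $E_k$ of set-ups of the first $k$ items after round $k$ satisfies

$$E_k\le\sum_{i\le k}(N_i+m_i+U_i/\varepsilon).$$

We also have the identity

$$\Phi_k=\Phi_{k+1}+(s_k-s_{k+1})\sum_{i\le k}(m_i+U_i/\varepsilon).$$

Later rounds create no set-ups, so the final set-up cost is at most $\sum_k(s_k-s_{k+1})E_k$. Round $k$ does not increase $\Phi_k$, and $\Phi_{I+1}=L$. Summing over the rounds, the final cost is at most the initial value of $\Phi_1$ plus $\sum_is_iN_i$. This gives the stated bound. □

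**THEOREM 6**

If set-up costs are time-invariant, then for every rational $\varepsilon>0$ one can construct in polynomial time a plan with loads at most $(1+\varepsilon)c_t$ and cost at most $(2+1/\varepsilon)\,v(P^{++})$.

*Proof*

Apply lemma 5, with $\rho=1$, to the initial mixture of an optimal solution of $P^{++}$. There $m_i\le\bar Y_i$ and $U_i\le\bar Y_i$. □

The extra capacity is unnecessary if the instance has capacity to spare. The next proof uses a common random offset, a device familiar from dependent rounding [1].

**THEOREM 7**

Suppose that set-up costs are time-invariant and that the capacities are positive and within a factor $\kappa$ of one another. Let $\hat x$ be a given plan with loads at most $\delta c_t$, where $0\le\delta<1$, and put $n=\lceil2/(1-\delta)\rceil$. From any feasible solution of $P^{++}$, one can construct a feasible plan of cost at most

$$\bar L+L(\hat x)+(\kappa+2)\,n\,\bar F,$$

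in time polynomial in $n$ and the input size. The set-up cost of $\hat x$ does not enter the bound.

*Proof*

Lay out the demand of item $i$ chronologically on $[0,d_{i1T})$. Let ${\rm due}(w)$ be the period in which position $w$ is demanded, and $\varphi(w)$ the period in which $\hat x$ produces it, first in first out. Both functions are non-decreasing, and $\varphi\le{\rm due}$.

Consider a schedule of the initial mixture. Each of its lots covers an interval $[b,b+nq)$ of positions, for some $q>0$, and is made in a period $t\le{\rm due}(b)$. For $\alpha\in[0,1)$, replace this lot by $n$ lots of size $q$. One is made in period $t$, and the others in the periods

$$\varphi\big(b+(j-1+\alpha)q\big),\qquad j=1,\dots,n-1.$$

The first serves $[b,b+q)$. The $j$th of the others is available by ${\rm due}(b+jq)$, and serves $[b+jq,b+(j+1)q)$. So the result is a schedule. Taking $\alpha$ uniformly gives finitely many distinct schedules, and hence a mixture without cuts in which $m_i\le n\bar Y_i$.

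The mean production of the new lots has a second description. The last $q$ positions of the interval are produced in period $t$, and every other position $w$ is produced in period $\varphi(w)$. The cost of producing a position and holding it until it is due is non-negative. The new mixture therefore satisfies

$$x_{it}\le\bar x_{it}/n+\hat x_{it},\qquad L\le\bar L+L(\hat x).$$

In particular, its loads are at most $(\delta+1/n)c_t$.

All plans produce the same total quantity of item $i$, so $U_i\le\kappa\bar U_i\le\kappa\bar Y_i$. Apply lemma 5 with $\rho=\delta+1/n$ and $\varepsilon=1/n$. Since $\delta+2/n\le1$, the plan is feasible, and its cost is as claimed. □

**COROLLARY 1**

Suppose that set-up costs are time-invariant, that the capacities are positive and within a factor $\kappa$, and that costs are non-speculative, meaning $p_{it}+h_{it}\ge p_{i,t+1}$. If $\sum_ia_id_{it}\le\delta c_t$ for all $t$, where $\delta<1$, then theorem 7 yields a feasible plan of cost at most

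$$(\kappa+2)\left\lceil\frac{2}{1-\delta}\right\rceil v(P^{++}).$$

*Proof*

Take $\hat x=d$ and an optimal solution of $P^{++}$. With non-speculative costs, $\hat x$ minimizes $L$ over all plans, so $L(\hat x)\le\bar L$. Finally, $(\kappa+2)n\ge2$. □

### 6.4. SUMMARY OF RELAXATIONS

**THEOREM 8**

If the set-up costs are positive and have ratio at most $S$, then one can construct in polynomial time a feasible plan of cost at most

$$\min\{2S+1,\ S+14\}\;v(P^+).$$

For rational $S\ge1$, the worst-case ratio of $v(P)$ to each of $v(P^+)$, $v(P^{++})$ and $v(P'_{\rm path})$ lies between $S+1$ and $\min\{2S+1,S+14\}$. For every other relaxation studied in [4], it is unbounded even when $S=1$.

*Proof*

Take an optimal solution of $P^+$. By (10),

$$s_{\max}\bar U\le s_{\max}\bar Y\le S\bar F.$$

Theorems 4 and 5 give feasible plans of cost at most $\bar L+(2S+1)\bar F$ and $\bar L+(S+14)\bar F$. Keep the cheaper one, and recall that $\bar L\ge0$. The remaining statements follow from lemma 1 and theorems 2 and 3. □

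## 7. Algorithmic implementation

The relaxations $P^+$ and $P^{++}$ are linear programs of polynomial size. Moreover, $P^+$ adds only one row to the master problem of Dzielinski and Gomory. Let $u_t$ be the multipliers of the capacities and $\mu$ that of (10). Pricing is still an uncapacitated single-item problem, with unit costs $p_{it}+a_i(u_t+\mu/c_t)$ and set-up costs $s_{it}-\mu$. Periods of zero capacity are excluded, and any set-up of negative cost is taken at once.

It remains to check that the mixtures stay small. Scale the demands to integers. The initial mixture has $O(T^2)$ paths per item. Before each round, merge the lots of a schedule that fall in the same period. This only lowers the $m_{it}$, and leaves at most $T$ lots per schedule.

In lemma 3, each cut adds at most one schedule to the part of the window still to be processed. Each exchange eliminates one of the schedules present after cutting. The work is therefore polynomial in the size of the mixture and in $M$.

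In theorem 4, $M\le IT$. In theorem 5, step 1 ensures $M\le IT$ in every round. The number of rounds is at most one plus the base-4 logarithm of the ratio between the extreme positive set-up costs. Hence $N$ remains polynomial. After lemma 4 there are at most $I+2N+T$ schedules, so sizes do not compound from one round to the next.

Restrictions and exchanges keep all quantities integral and no larger than the item's total demand. After each round, the weights form a vertex of a linear system whose coefficients have polynomial size. All numbers therefore have polynomial encoding length.

The same arguments apply to lemma 5. In theorem 7, quantities are multiples of $1/n$. Each jump of $\varphi$ contributes at most one critical value of $\alpha$ to a given path, so each path yields at most $T+1$ schedules.

## 8. Conclusions

Our findings concern the choice of a relaxation, the way to solve it, and the data that make the problem hard.

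- Relaxations that agree as the number of items grows can differ without bound in the worst case. Among those compared by Chen and Thizy, only the relaxation of the shortest path constraints has a ratio bounded in terms of the set-up ratio $S$. That ratio is $S$ plus a term between 1 and 14.
- Chen and Thizy asked whether cutting planes can be added to the master problem without losing the benefit of decomposition. For worst-case accuracy, one inequality is enough. It leaves the subproblems in their usual form and gives the same guarantee that we prove for their strongest relaxation.
- With time-invariant set-up costs, the dependence on $S$ disappears if extra capacity is allowed. It also disappears under the density, capacity and cost conditions of corollary 1. This gives a worst-case counterpart to their observation that ample capacity makes instances easier.

Three questions remain open. For equal set-up costs, the worst-case ratio of these relaxations lies between 2 and 3. For general data, theorem 1 excludes only some positive power of $S$, so a different method might achieve a factor sublinear in $S$. Finally, we do not know whether a constant factor is possible when all costs are time-invariant but the set-up ratio is unbounded and the capacities are tight.
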